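\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}

\title{Sharp Worst-Case Generalisation Rates for Bounded Mean-Field Controls Learned by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

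\begin{abstract}
We study entropy-regularised mean-field neural controls trained by backward induction on $n$ sample paths, with a fixed horizon $T\ge2$ and temperature $\tau\le1$. We assume bounded neurons and costs, smooth dependence on the actions, and convexity at each stage. The initial state may be random, the action dimension is fixed and at least two, and the state and parameter dimensions are unrestricted. Over this class, the worst-case expected generalisation error is, up to constants,
\[
\min\big\{1,\ (\tau n)^{-T/(2T-1)},\ \tau^{-T}n^{-1}\big\}.
\]
If the costs are jointly convex in the actions and the networks read only uncontrolled variables, the same formula holds with $(T+1)/2$ in place of $T$. Our examples satisfy the assumptions of Baros, Cohen and Reisinger. They are consistent with the order $n^{-1}$ stated by those authors at fixed temperature, but show that the linear dependence on $1/\tau$ fails as soon as there are two stages.
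\end{abstract}

\section{Introduction}
\subsection{Motivation}
A flexible control fitted to finitely many paths of a random environment can exploit the future of those paths, so that its training cost understates its true cost. \citet{BCR} propose to prevent this by entropy regularisation. They represent the control at each date by a measure over neurons, and fit these measures backwards in time with a relative entropy penalty of strength $\tau=\sigma^2/(2\beta^2)$. Their Theorem 16 bounds the generalisation error by a multiple of $1/(\tau n)$. Treating the multiple as independent of $\beta$, they conclude that $\beta\propto n^{1/4}$ gives an error of order $n^{-1/2}$.

Since the temperature has to decrease as the sample grows, the dependence on $\tau$ matters as much as the dependence on $n$. We ask what the best joint dependence is.

The answer differs from that in supervised learning because each stage meets the data twice: in its own empirical objective, and through the later controls, which were fitted to the same paths. To see the effect informally, suppose that the paths fall into $d$ equally likely groups which the network can tell apart. The sample mean of the noise in a group is of order $\sqrt{d/n}$, and a stage can respond to its input with gain $1/(\tau d)$. If $(\tau d)^{-T}\sqrt{d/n}\ge1$, the first control is therefore of order one and has the sign of the sample noise. This makes the training cost optimistic by about $\sqrt{d/n}$, and the largest admissible $d$ gives $(\tau n)^{-T/(2T-1)}$. We make this example rigorous, and prove that no bounded, smooth, stagewise convex problem is worse by more than a constant factor.

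\subsection{Current Literature}
\emph{Overlearning} in data-driven control was described by \citet{RS}, and backward training of neural controls was analysed by \citet{Hure}. The closest work to ours is that of \citet{BCR}, whose algorithm we study without modification. It extends the one-stage theory of \citet{ACS}. Both papers allow unbounded neurons and losses, which our upper bounds do not cover.

There are two established routes to \emph{dimension-free bounds}. Stability, in the sense of \citet{BE}, gives $1/(\tau n)$ for one bounded convex stage. Rademacher bounds for relative entropy balls (\citet{MZ}; \citet{Chen}) give $(\tau n)^{-1/2}$ at the a priori radius $1/\tau$. For several stages, we find a range of temperatures in which the true rate is smaller than this by a power of $\tau n$, and is also smaller than the rate given by stability.

\emph{Accumulation of errors across stages} is familiar in other settings. \citet{WFK} prove geometric error amplification in offline reinforcement learning, \citet{Pan} study the stability of multi-level stochastic optimisation, and \citet{Bassily} control adaptive reuse of a sample by randomising the answers. We are not aware of earlier matching bounds for a chain of exact entropy-regularised minimisers.

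Our proofs borrow several \emph{information-theoretic tools}: the mutual information bound of \citet{RZ} and \citet{XR}, the conditioning on a double sample of \citet{SZ}, and the chaining of information bounds of \citet{AAV} (see also \citet{Clerico}). We also use Maurey's sampling argument (\citet{Pisier}) and Sudakov's inequality. The new step is a backward recursion for the information needed to describe all the trained controls to a given accuracy.

\subsection{Main Contributions}
For $k\ge1$, $n\ge1$ and $0<\tau\le1$, set
\begin{equation}\label{rate}
\mathcal R_k(n,\tau):=\min\Big\{1,\ (\tau n)^{-\frac{k}{2k-1}},\ \frac{1}{\tau^{k}n}\Big\}.
\end{equation}
The three terms give the minimum for $n\le\tau^{-1}$, for $\tau^{-1}\le n\le\tau^{-2k}$ and for $n\ge\tau^{-2k}$, respectively. Our results concern a fixed horizon $T\ge2$, and we do not optimise the dependence of constants on $T$.
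\begin{itemize}
\item For bounded, smooth, stagewise convex problems (Assumption \ref{A1}), the generalisation error is at most $C\mathcal R_T(n,\tau)$. If the costs are jointly convex and the networks read only uncontrolled variables (Assumption \ref{A2}), it is at most $C\mathcal R_{(T+1)/2}(n,\tau)$. There are no logarithmic factors, and $C$ does not depend on the prior or on the state and parameter dimensions (Theorem \ref{upper}).
\item Both bounds are attained up to constants, for every $n$ and $\tau\le1$ (Theorem \ref{lower}). The examples have linear dynamics, two-dimensional actions, bounded white noise and $\tanh$ neurons. They depend on $(n,\tau)$, and in general have a random initial state.
\item One fixed low-dimensional example has error at least $c\tau^{-T}/n$ for all $n\ge\tau^{-2T}$. Hence the constant in \citep[Theorem 16]{BCR} cannot be independent of $\beta$. Another fixed example, with a random initial state and a discontinuous neuron, has error at least $cn^{-T/(4T-2)}/\log^2n$ for large $n$ when $\beta=n^{1/4}$ (Theorem \ref{fixed}).
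\end{itemize}
Section \ref{sec:form} sets out the problem. Section \ref{sec:min} proves a comparison inequality for minimisers, from which Section \ref{sec:stab} derives a stability bound. Sections \ref{sec:up} and \ref{sec:low} contain the upper and lower bounds. Auxiliary estimates are proved in the appendices.

\section{Problem Formulation}\label{sec:form}
\subsection{Mean-Field Controls and the Gibbs Vector}
States and parameters lie in Borel subsets of Euclidean spaces, actions lie in $\cU=[-1,1]^{d_u}$, and all maps are Borel. A path $z=(x_0,z_1,\dots,z_T)$ consists of an initial state and the values of the environment. We allow $x_0$ to be random, as in \citep[Remark 2]{BCR}. An action sequence $a\in\cU^T$ produces states and costs-to-go
\begin{gather*}
X_0(z,a)=x_0,\qquad X_{t+1}(z,a)=h_t(X_t(z,a),a_t,z_{t+1}),\\
\Lambda_t(z,a):=\sum_{s=t}^{T-1}c_s(X_s(z,a),a_s)+\Phi(X_T(z,a)).
\end{gather*}
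Given a neuron $\phi$ with values in $\cU$, a probability measure $m$ on the parameter space $\Theta$ defines the feedback $u_m(x):=\int\phi(x,\theta)\,m(\mathrm d\theta)$.

Fix a $\cU$-valued reference control, with actions $a^{\mathrm{ref}}(z)$ and states $X^{\mathrm{ref}}_t(z)$. Write $m_{>t}=(m_{t+1},\dots,m_{T-1})$. Let $q_t(z;m_t,m_{>t})$ be the value of $\Lambda_t$ when the reference control is used before time $t$ and $u_{m_s}$ is used at each time $s\ge t$. This is the empirical Q-function of \citep{BCR}, evaluated at $X_t^{\mathrm{ref}}(z)$. In particular, $q_0$ is the total cost.

We write $\nu f=\int f\,\mathrm d\nu$, and often suppress $z$. For a prior $\gamma$ and a temperature $\tau\in(0,1]$, the \emph{Gibbs vector} $\fm(\nu)$ is defined by
\begin{equation}\label{gibbs}
\fm_t(\nu):=\operatorname*{arg\,min}_m\big\{\nu q_t(m,\fm_{>t}(\nu))+\tau\KL(m\|\gamma)\big\},\qquad t=T-1,\dots,0.
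\end{equation}
The notation of \citep{BCR} corresponds to $\tau=\sigma^2/(2\beta^2)$ and $\gamma\propto e^{-\Gamma/\sigma^2}$. If $\nu_n$ is the empirical measure of $n$ independent paths with law $\nu_{\mathrm{pop}}$, the generalisation error is
\[
\gen:=\E\big[(\nu_{\mathrm{pop}}-\nu_n)\,q_0(\fm(\nu_n))\big].
\]

\subsection{Two Classes of Problems}
\begin{assumption}\label{A1}
There is $L\ge1$ such that, for every $t$, $z$ and $\theta$:
\begin{enumerate}[i.]
\item the map $a\mapsto\Lambda_t(z,a)$ has $C^2(\cU^T)$ norm at most $L$;
\item the map $a\mapsto\phi(X_t(z,a),\theta)$ has $C^{d_uT+2}(\cU^T)$ norm at most $L$;
\item the map $m\mapsto q_t(z;m,m_{>t})$ is convex for every $m_{>t}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
In addition, $\phi(X_t(z,a),\theta)$ does not depend on $a$, and $a\mapsto\Lambda_t(z,a)$ is convex, for every $t$, $z$ and $\theta$.
\end{assumption}

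\begin{remark}
Assumption \ref{A1}(iii) is the convexity condition used in \citep{BCR}. Condition (ii) permits smooth feedback from the controlled state. It is automatic, for any measurable $\cU$-valued neuron, when the network reads only uncontrolled coordinates. The upper bounds place no condition on $\gamma$ or $\nu_{\mathrm{pop}}$.
\end{remark}

To treat both classes together, put $\omega=1$ under Assumption \ref{A1}, put $\omega=2$ when Assumption \ref{A2} is also imposed, and define
\[
k:=1+\frac{T-1}{\omega}.
\]
Thus $k=T$ or $k=(T+1)/2$. In Sections \ref{sec:min}--\ref{sec:up}, $C$ denotes a constant depending only on $T$, $d_u$ and $L$, whose value may change between occurrences.

\section{Existence and Comparison of Minimisers}\label{sec:min}
We first choose a Hilbert norm in which to compare controls. Let $\mathcal H$ be the Sobolev space $W^{d_uT+2,2}$ of $\mathbb R^{d_u}$-valued functions on the interior of $\cU^T$. Scale its norm, by a factor depending only on $T,d_u,L$, so that all the maps in Assumption \ref{A1}(ii) have norm at most one. Set
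\[
U_t(m)(z):=\int\phi(X_t(z,\cdot),\theta)\,m(\mathrm d\theta)\in\mathcal H,\qquad
\delta_t(z;m,m'):=\norm{U_t(m)(z)-U_t(m')(z)}_{\mathcal H}.
\]
Writing $\norm{\cdot}_1$ for the total variation norm, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\delta_t(z;m,m')\le\norm{m-m'}_1\le\min\big\{2,\sqrt{2\KL(m\|m')}\big\}.
\end{equation}
When $t$ is understood, let $v_m(z):=u_m(X_t^{\mathrm{ref}}(z))$. Let $V_t(z;v,m_{>t})$ be the cost-to-go from $X^{\mathrm{ref}}_t(z)$ when the action $v\in\cU$ is followed by the controls $m_{>t}$. Then $q_t(m,m_{>t})=V_t(v_m,m_{>t})$. Lemma \ref{regularity} in Appendix \ref{app:B} shows that, pointwise in $z$ and $v$,
\begin{gather}
\abs{\nabla_vV_t}\le C,\qquad \abs{v_m-v_{m'}}\le C\delta_t(m,m'),\label{reg1}\\
\abs{\nabla_vV_t(v,m_{>t})-\nabla_vV_t(v,m'_{>t})}\le C\sum_{s>t}\delta_s(m_s,m_s'),\label{reg2}\\
\abs{q_0(m_0,m_{>0})-q_0(m_0',m'_{>0})}\le C\sum_{s\ge0}\delta_s(m_s,m_s').\label{reg3}
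\end{gather}
We also use the following identity, valid for $\pi_\lambda=(1-\lambda)\pi+\lambda m$ when $\KL(\pi\|\gamma)$ and $\KL(m\|\gamma)$ are finite:
\begin{equation}\label{mixture}
\KL(\pi_\lambda\|\gamma)=(1-\lambda)\big[\KL(\pi\|\gamma)-\KL(\pi\|\pi_\lambda)\big]+\lambda\big[\KL(m\|\gamma)-\KL(m\|\pi_\lambda)\big].
\end{equation}

The next statement is the counterpart of \citep[Theorem 11]{BCR} for an arbitrary prior.

\begin{lemma}
Under Assumption \ref{A1}, the Gibbs vector exists and is unique, and $\fm(\nu_n)$ is a measurable function of the sample.
\end{lemma}
\begin{proof}
Let $F$ be the objective in \eqref{gibbs}. It is bounded below and finite at $\gamma$. Convexity, \eqref{mixture} and Pinsker's inequality give
\[
F\big(\tfrac12(m+\pi)\big)\le\tfrac12F(m)+\tfrac12F(\pi)-\tfrac\tau8\norm{m-\pi}_1^2 .
\]
Every minimising sequence is therefore Cauchy in $L^1(\gamma)$, and by lower semicontinuity its limit is the unique minimiser. For measurability, fix a sequence of measures whose pairs $(m,\KL(m\|\gamma))$ are dense among all finite such pairs in $L^1(\gamma)\times\mathbb R$. The first member on which $F$ is within $1/j$ of its infimum is a measurable function of the sample and the later measures. It converges to the minimiser as $j\to\infty$.
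\end{proof}

Both of our upper bounds rest on the following comparison. Its first step is the three-point inequality for Bregman divergences (\citet{CT}).

\begin{lemma}\label{compare}
Let $\nu,\nu'$ be probability measures on paths, and let $m_{>t},\bar m_{>t}$ be two choices of later measures. Suppose that $m$ minimises $\nu q_t(\cdot,m_{>t})+\tau\KL(\cdot\|\gamma)$, and that $\pi$ minimises $\nu'q_t(\cdot,\bar m_{>t})+\tau\KL(\cdot\|\gamma)$ over some convex set containing $m$. Define the functions of $z$
\[
g:=\nabla_vV_t(v_\pi,\bar m_{>t}),\qquad\delta:=\delta_t(m,\pi),\qquad\xi:=\sum_{s>t}\delta_s(m_s,\bar m_s).
\]
Then, with the convention $0^0=1$,
\[
\tau\KL(m\|\pi)\le(\nu'-\nu)\big[g\cdot(v_m-v_\pi)\big]+C\,\nu\big[\delta^{2-\omega}\xi^\omega\big].
\]
\end{lemma}
\begin{proof}
Both measures have finite entropy relative to $\gamma$. Comparing $\pi$ with $\pi_\lambda$ and using \eqref{mixture}, we obtain
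\[
\tau\KL(m\|\pi_\lambda)\le\frac{\nu'[q_t(\pi_\lambda,\bar m_{>t})-q_t(\pi,\bar m_{>t})]}{\lambda}+\tau\KL(m\|\gamma)-\tau\KL(\pi\|\gamma).
\]
As $\lambda\downarrow0$, the quotient tends to $\nu'[g\cdot(v_m-v_\pi)]$, and the lower limit of the left side is at least $\tau\KL(m\|\pi)$. By minimality of $m$, the last two terms together are at most $\nu[q_t(\pi,m_{>t})-q_t(m,m_{>t})]$. It thus suffices to prove the pointwise bound
\[
e:=g\cdot(v_m-v_\pi)+q_t(\pi,m_{>t})-q_t(m,m_{>t})\le C\delta^{2-\omega}\xi^\omega .
\]
If $\omega=1$, convexity of $\lambda\mapsto q_t(\pi_\lambda,m_{>t})$, together with \eqref{reg1} and \eqref{reg2}, gives
\[
e\le\big(g-\nabla_vV_t(v_\pi,m_{>t})\big)\cdot(v_m-v_\pi)\le C\xi\delta .
\]
If $\omega=2$, let $a^0,a^1,a^2$ be the action sequences which follow the reference before $t$ and then use $(\pi,\bar m_{>t})$, $(\pi,m_{>t})$ and $(m,m_{>t})$, respectively. Later actions do not react to earlier ones, so $g\cdot(v_m-v_\pi)=\nabla\Lambda_t(a^0)\cdot(a^2-a^1)$. By convexity, $\Lambda_t(a^2)\ge\Lambda_t(a^0)+\nabla\Lambda_t(a^0)\cdot(a^2-a^0)$. Hence
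\[
e\le\Lambda_t(a^1)-\Lambda_t(a^0)-\nabla\Lambda_t(a^0)\cdot(a^1-a^0)\le C\abs{a^1-a^0}^2\le C\xi^2.\qedhere
\]
\end{proof}

\section{Generalisation Error via Stability}\label{sec:stab}
\begin{theorem}\label{stability}
Let $T\ge1$ and $\tau\le1$. Under Assumption \ref{A1}, together with Assumption \ref{A2} if $\omega=2$, we have $\abs{\gen}\le C\tau^{-k}/n$.
\end{theorem}
\begin{proof}
Form $\nu_n'$ by replacing the first training path with an independent copy $\widetilde Z$, and put $\Delta_t:=\norm{\fm_t(\nu_n)-\fm_t(\nu_n')}_1$. Since $\norm{\nu_n-\nu_n'}_1\le2/n$, Lemma \ref{compare}, \eqref{pinsker} and \eqref{reg1} give
\[
\frac\tau2\Delta_t^2\le\frac{C\Delta_t}{n}+C\Delta_t^{2-\omega}\Big(\sum_{s>t}\Delta_s\Big)^\omega .
\]
For either value of $\omega$, this implies
\begin{equation}\label{recursion}
\Delta_t\le\frac{C}{\tau n}+C\tau^{-1/\omega}\sum_{s>t}\Delta_s .
\end{equation}
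Backward induction yields $\Delta_t\le C\tau^{-1-(T-1-t)/\omega}/n$. By exchangeability, as in \citep{BE},
\[
\gen=\E\big[q_0(\widetilde Z;\fm(\nu_n))-q_0(\widetilde Z;\fm(\nu_n'))\big],
\]
and \eqref{reg3} completes the proof.
\end{proof}

\begin{remark}
The formula for $\delta S_t/\delta\nu$ in \citep[Appendix C]{BCR} is adapted from the one-stage theory, and holds the later measures fixed. Those measures also depend on $\nu$. The sum in \eqref{recursion} accounts for this dependence, and Section \ref{sec:low} shows that it cannot be dropped.
\end{remark}

\section{Bounding the Generalisation Error from Above}\label{sec:up}
Stability charges every stage with the largest possible amplification. We improve on it by showing that a large amplification can act on only a small amount of information.

\subsection{Reduction to Random Signs}
Draw $2n$ independent paths $Z_{i,+},Z_{i,-}$ and an independent uniform $\eps\in\Omega:=\{-1,1\}^n$. Let $\mu$ be the empirical measure of all $2n$ paths, and $\nu_\eps$ that of the paths $Z_{i,\eps_i}$. Then $\nu_\eps=\mu+\rho_\eps\le2\mu$, where
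\[
\rho_\eps f:=\frac1{2n}\sum_{i=1}^n\eps_i\big(f(Z_{i,+})-f(Z_{i,-})\big).
\]
Write $\fm(\eps)$ for $\fm(\nu_\eps)$. The unused paths form an independent test sample, so
\begin{equation}\label{signs}
\gen=-2\,\E\big[\rho_\eps q_0(\fm(\eps))\big].
\end{equation}
For the rest of this section we fix the $2n$ paths, take expectations conditionally on them, and write $\norm\cdot$ for the norm of $L^2(\mu)$. For $A\subset\Omega$, define
\[
\diam_t(A):=\max_{\eps,\eps'\in A}\norm[\big]{\delta_t(\fm_t(\eps),\fm_t(\eps'))}\le2 .
\]
For a partition $\cA$ of $\Omega$, let $\diam_t(\cA)$ be the largest diameter of a cell. Let $A(\eps)$ be the cell containing $\eps$, and let $H(\cA)$ be its Shannon entropy.

\subsection{Describing the Gibbs Vector}
Our first lemma bounds the information needed to halve the uncertainty about one control.

\begin{lemma}\label{halve}
Suppose that $\diam_t(\cA)\le\eta$, where $0<\eta\le4$, and that $\sum_{s>t}\diam_s(\cA)\le\zeta$. Then $\cA$ has a refinement $\cA'$ with $\diam_t(\cA')\le\eta/2$ and
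\[
H(\cA')\le H(\cA)+C(\alpha+\sqrt\alpha),\qquad
\alpha:=\frac1\tau\Big(\frac\zeta\eta\Big)^\omega+\frac1{\tau^2n\eta^2}+\frac1{\tau\eta}\sqrt{\frac{H(\cA)}n}.
\]
\end{lemma}
\begin{proof}
\emph{A centre for each cell.} Choose a point $\eps_A$ in each cell $A$. Let $\pi_A$ minimise
\[
\mu q_t(\cdot,\fm_{>t}(\eps_A))+\tau\KL(\cdot\|\gamma)
\]
over the convex hull of $\{\fm_t(\eps):\eps\in A\}$, which is compact. Since $U_t$ is linear, $\norm{\delta_t(\fm_t(\eps),\pi_A)}\le\eta$ for $\eps\in A$. Apply Lemma \ref{compare} with $\nu=\nu_\eps$ and $\nu'=\mu$. Using $\nu_\eps\le2\mu$ and the Cauchy--Schwarz inequality, we obtain, for $\eps\in A$,
\begin{equation}\label{cell}
\tau\KL(\fm_t(\eps)\|\pi_A)\le-\rho_\eps\big[g_A\cdot(v_{\fm_t(\eps)}-v_{\pi_A})\big]+C\eta^{2-\omega}\zeta^\omega .
\end{equation}
Here $g_A$ is bounded by $C$ and depends only on the cell. In particular, $K:=\E\,\KL(\fm_t(\eps)\|\pi_{A(\eps)})$ is finite.

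\emph{The mean distance from the centre.} Let $l=\lceil\eta^{-2}\rceil\le17\eta^{-2}$. Given $\eps$, draw $\theta^1,\dots,\theta^l$ independently from $\fm_t(\eps)$. With $A=A(\eps)$, set
\[
W:=(A,\theta^1,\dots,\theta^l),\qquad f_W:=g_A\cdot\Big(\frac1l\sum_{i=1}^l\phi(X^{\mathrm{ref}}_t,\theta^i)-v_{\pi_A}\Big).
\]
The conditional mean of $f_W$ given $\eps$ is the function in brackets in \eqref{cell}. Splitting $f_W$ into this mean and its fluctuation gives $\E\norm{f_W}^2\le C(\eta^2+1/l)\le C\eta^2$. By the chain rule for mutual information and \eqref{centre},
\[
I(\eps;W)\le H(\cA)+\E\,\KL\big(\fm_t(\eps)^{\otimes l}\,\big\|\,\pi_{A(\eps)}^{\otimes l}\big)=H(\cA)+lK .
\]
Taking expectations in \eqref{cell} and applying Lemma \ref{information}, we find
\[
\tau K\le C\eta\sqrt{H(\cA)/n}+C\sqrt{K/n}+C\eta^{2-\omega}\zeta^\omega .
\]
The middle term is at most $\tau K/2+C/(\tau n)$. Therefore $K\le C\eta^2\alpha$.

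\emph{Refinement.} First split each cell according to the integer
\[
j(\eps):=\big\lfloor32\,\eta^{-2}\,\KL(\fm_t(\eps)\|\pi_{A(\eps)})\big\rfloor .
\]
As $\E j\le C\alpha$, inequality \eqref{geometric} shows that this adds at most $C(\alpha+\sqrt\alpha)$ to the entropy. On a piece with $j=0$, \eqref{pinsker} gives $\delta_t(\fm_t(\eps),\pi_A)\le\eta/4$, so the diameter is already at most $\eta/2$. A piece with $j\ge1$ has relative entropy at most $j\eta^2/16$ from its centre. Apply Lemma \ref{cover} in $L^2(\mu;\mathcal H)$, with $s=\eta/4$, to split it into at most $e^{Cj}$ sets of diameter at most $\eta/2$. This second splitting adds at most $C\E j\le C\alpha$ to the entropy.
\end{proof}

We now spend the same amount of information at each stage, starting from the last.

\begin{lemma}\label{describe}
For every $D\ge1$, there is a partition $\cA$ of $\Omega$ with $H(\cA)\le CD$ and
\[
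\max_t\diam_t(\cA)\le\eta(D):=\frac{\max\{1,(\tau D)^{-(k-1)}\}}{\tau\sqrt{nD}} .
\]
\end{lemma}
\begin{proof}
Put $R:=\max\{1,(\tau D)^{-1/\omega}\}$ and $\eta_t:=R^{T-1-t}/(\tau\sqrt{nD})$, so that $\eta_t\le\eta(D)$. We argue by backward induction on $t$, starting with the trivial partition. Suppose we have a partition of entropy $H_0\le CD$ with $\diam_s\le\eta_s$ for all $s>t$. For $\zeta:=\sum_{s>t}\eta_s\le T\eta_t/R$, we have
\begin{equation}\label{budget}
\frac1\tau\Big(\frac\zeta{\eta_t}\Big)^\omega\le T^2D,\qquad\frac1{\tau^2n\eta_t^2}\le D .
\end{equation}
If $\eta_t\ge2$, no refinement is needed. Otherwise choose $J$ with $2\le2^J\eta_t<4$, and apply Lemma \ref{halve} successively with $\eta=2^j\eta_t$ for $j=J,\dots,1$. The final partition has $\diam_s\le\eta_s$ for all $s\ge t$. Its entropy $H_1$ is finite and bounds every intermediate entropy. By \eqref{budget}, the value of $\alpha$ at step $j$ is at most $C2^{-j}(D+\sqrt{H_1D})$. Summing the two geometric series and using $D\ge1$, we obtain
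\[
H_1\le H_0+C\big(D+\sqrt{H_1D}\big).
\]
Thus $H_1\le2H_0+CD$, which completes the induction step. There are only $T$ steps.
\end{proof}

\subsection{The Upper Bound}
In the range $\tau^{-1}\le n\le\tau^{-2k}$, the relevant amount of information is
\begin{equation}\label{Dstar}
D_*:=\Big(\frac1{\tau^{2k}n}\Big)^{\frac1{2k-1}}\in[1,\tau^{-1}],\qquad\text{for which}\quad
\tau D_*=(\tau n)^{-\frac1{2k-1}},\quad\sqrt{\frac{D_*}n}=(\tau n)^{-\frac k{2k-1}} .
\end{equation}

\begin{theorem}\label{upper}
Let $T\ge2$, $n\ge1$ and $0<\tau\le1$. Under Assumption \ref{A1},
\[
\abs\gen\le C\,\mathcal R_T(n,\tau).
\]
If Assumption \ref{A2} also holds, then $\abs\gen\le C\,\mathcal R_{(T+1)/2}(n,\tau)$. The constant depends only on $T$, $d_u$ and $L$.
\end{theorem}
\begin{proof}
For $n\le\tau^{-1}$, use $\abs{q_0}\le L$. For $n\ge\tau^{-2k}$, use Theorem \ref{stability}. In the remaining range, put $D_j:=2^jD_*$, and let $J$ be the first index with $D_J\ge n$. Let $\cA_j$ be the common refinement of the partitions given by Lemma \ref{describe} for $D_0,\dots,D_j$. These partitions are nested, $H(\cA_j)\le CD_j$, and $\diam_t(\cA_j)\le\eta(D_j)$ for every $t$.

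Choose a representative in every cell. Let $f_j$ be the function $q_0(\cdot\,;\fm(\eps'))$, where $\eps'$ represents the cell of $\cA_j$ containing $\eps$. By \eqref{reg3},
\[
\norm{f_0}\le L,\qquad\norm{f_{j+1}-f_j}\le C\eta(D_j),\qquad\norm{q_0(\fm(\eps))-f_J}\le C\eta(D_J)\le\frac C{\tau n}.
\]
The difference $f_{j+1}-f_j$ is determined by the cell of $\cA_{j+1}$. Apply Lemma \ref{information} to $f_0$ and to each difference, and use $\abs{\rho_\eps f}\le\norm f$ for the remainder. This gives
\begin{align*}
\abs[\big]{\E\rho_\eps q_0(\fm(\eps))}
&\le C\sqrt{\frac{D_*}n}+C\sum_{j<J}\eta(D_j)\sqrt{\frac{D_{j+1}}n}+\frac C{\tau n}\\
&\le C\sqrt{\frac{D_*}n}+\frac C{\tau n}\Big(1+\sum_{j<J}\max\{1,(\tau D_j)^{-(k-1)}\}\Big).
\end{align*}
Since $k-1\ge1/2$, the terms with $\tau D_j<1$ sum to at most
\[
C(\tau D_*)^{-(k-1)}=C(\tau n)^{\frac{k-1}{2k-1}}.
\]
The other terms equal one, and there are at most $1+\log_2(\tau n)$ of them. They satisfy the same bound, because $(k-1)/(2k-1)\ge1/4$. By \eqref{Dstar}, the whole expression is at most $C(\tau n)^{-k/(2k-1)}$. Averaging over the $2n$ paths and using \eqref{signs} proves the theorem.
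\end{proof}

\section{Bounding the Generalisation Error from Below}\label{sec:low}
Throughout this section $T\ge2$ and $\sigma=1$, and the positive constants $c,C$ depend only on $T$.

\subsection{A Family of Control Problems}
The initial state carries a label $j$, drawn with probability $p_j>0$. The environment $Z_1,\dots,Z_T$ consists of independent uniform variables on $[-1,1]$, independent of the label. An action is a pair $a_t=(y_t,w_t)\in[-1,1]^2$. The state consists of the label, one slot for each action, and one slot for the environment; all slots start at zero. The linear map $h_t$ writes $a_t$ and $Z_{t+1}$ into their slots and copies everything else. The reference action is always $(0,\frac12)$.

The neuron reads only the label, and on label $j$ it returns $(Y_j(\theta),Y_j'(\theta))$. We use two realisations.
\begin{itemize}
\item[(N1)] There are $d$ labels, encoded as the standard basis vectors $x\in\mathbb R^d$. The neuron is $(\tanh(\vartheta\cdot x),\tanh(\vartheta'\cdot x))$, where $\theta=(\vartheta,\vartheta')\in\mathbb R^{2d}$, and $\Gamma(\theta)=\sum_i\cosh\theta_i$.
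\item[(N2)] The labels $j\ge1$ are encoded as the numbers $1/j$. Here $\theta\in\mathbb R$ and $\Gamma(\theta)=\cosh\theta$. If $F_\gamma$ is the distribution function of the prior, then $Y_j$ and $Y_j'$ are the binary digits of $F_\gamma(\theta)$ in positions $2j-1$ and $2j$, recoded as $\pm1$.
\end{itemize}
In either case, the variables $Y_j,Y_j'$ are independent, identically distributed and symmetric under $\gamma$. The tilted mean
\[
\psi(\lambda):=\frac{\E_\gamma[Y_1e^{\lambda Y_1}]}{\E_\gamma[e^{\lambda Y_1}]}
\]
is odd, and its derivative is a variance in $(0,1]$. Hence
\begin{equation}\label{psi}
c\min\{1,\lambda\}\le\psi(\lambda)\le\lambda,\qquad\lambda\ge0 .
\end{equation}

There are no running costs. The terminal cost is
\[
\Phi:=T+1+\sum_{t=0}^{T-2}G(y_t,w_t,y_{t+1})-Z_T\,(y_0+y_{T-1}),
\]
where $G$ is one of the following functions, and $\kappa\in(0,1]$:
\[
G_0:=0,\qquad G_1(y,w,\tilde y):=-y\tilde y,\qquad G_2(y,w,\tilde y):=M\big(\tfrac12(\kappa y-\tilde y)^2,\ 8w-1\big).
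\]
Here $M(b_1,b_2):=\int\max\{b_1+s,b_2\}\varrho(s)\,\mathrm ds$, for a fixed smooth even probability density $\varrho$ supported in $[-1,1]$. The function $M$ is smooth, convex and nondecreasing in each argument. It is at least $\max\{b_1,b_2\}$, with equality when $\abs{b_1-b_2}\ge1$. It follows that $G_2$ is jointly convex, and that on $[-1,1]^3$
\begin{equation}\label{switch}
G_2(y,w,\tilde y)\ge G_2(y,0,\tilde y)=\tfrac12(\kappa y-\tilde y)^2,\qquad G_2(y,\tfrac12,\tilde y)=3 .
\end{equation}
The coordinate $w$ thus switches the coupling off along the reference control. It plays no role for $G_0$ or $G_1$.

All these problems satisfy Assumption \ref{A1} with $L$ depending only on $T$. Those with $G_0$ or $G_2$ also satisfy Assumption \ref{A2}.

\begin{remark}\label{source}
These problems satisfy Assumptions 3 and 9 of \citep{BCR}. The state is Markov under every feedback, since the environment is white noise. The dynamics are linear, and $\Phi$ is nonnegative and smooth on a bounded state space. From any state, the Q-function is a smooth convex function of the current action, and hence is convex and $\mathcal C^2$ in the current measure. The neuron is bounded, and $\Gamma$ grows faster than every power.
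\end{remark}

\subsection{Solving the Backward Induction}
Let $N_j$ be the number of training paths with label $j$, and let $S_j$ be the sum of $Z_T$ over those paths. Put $b_j:=S_j/(\tau n)$. We drop the index when discussing a single label.

\begin{lemma}\label{solve}
On each label, the trained actions have $w_t=0$ for all $t$, and $y_{T-1}=\psi(b)$. For $t\le T-2$, the value $y_t$ is the unique solution of
\begin{equation}\label{foc}
y_t=\psi\Big(-\frac N{\tau n}\,\partial_yG(y_t,0,y_{t+1})+b\,\mathbf 1_{\{t=0\}}\Big).
\end{equation}
\end{lemma}
\begin{proof}
At stage $t$, all earlier actions equal $(0,\frac12)$. Since $G(0,\frac12,\cdot)$ is constant, the coupling to the previous action does not affect the minimisation. The later actions depend only on the label. Moreover, $G(y,w,\tilde y)\ge G(y,0,\tilde y)$. Up to a constant, the objective is therefore at least
\[
\sum_jf_j\Big(\int Y_j\,\mathrm dm\Big)+\tau\KL(m\|\gamma),\qquad
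f_j(y):=\frac{N_j}nG(y,0,y_{t+1,j})-\frac{S_j}n\,y\,\mathbf 1_{\{t\in\{0,T-1\}\}},
\]
with equality if every $\int Y_j'\,\mathrm dm$ vanishes. The term in $G$ is absent when $t=T-1$. Each $f_j$ is convex, and only finitely many are nonzero.

The map $y\mapsto\psi(-f_j'(y)/\tau)$ is continuous and nonincreasing from $[-1,1]$ to itself, so it has a unique fixed point $y^*_j$. Let
\[
m^*\propto\exp\Big(-\frac1\tau\sum_jf_j'(y_j^*)Y_j\Big)\gamma .
\]
By independence, $\int Y_j\,\mathrm dm^*=y_j^*$ and $\int Y_j'\,\mathrm dm^*=0$. Replacing each $f_j$ by its tangent at $y_j^*$ gives a further lower bound for the objective, which $m^*$ minimises by \eqref{DV}. Both lower bounds are equalities at $m^*$, so $m^*$ is the minimiser.
\end{proof}

The population mean of $Z_T$ is zero on each label. Consequently $\gen=\sum_j(\mathcal I_j+\mathcal J_j)$, where for a label of probability $p$
\[
\mathcal I:=\E\Big[\Big(p-\frac Nn\Big)\sum_{t=0}^{T-2}G(y_t,0,y_{t+1})\Big],\qquad
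\mathcal J:=\frac1n\E\big[S\,(y_0+y_{T-1})\big].
\]
The series converges absolutely, as each term is bounded by $Cp_j$.

\begin{lemma}\label{label}
Let $G=G_\omega$ with $\omega\in\{1,2\}$, and consider a label of probability $p$. If $\omega=2$, suppose that $\kappa^2=\tau/p$. Put
\[
r:=(p/\tau)^{1/\omega},\qquad B:=\frac{r^{T-1}}\tau\sqrt{\frac pn}=\frac{p^{k-1/2}}{\tau^k\sqrt n}.
\]
\begin{enumerate}[i.]
\item We always have $\mathcal J\ge0$. If $p\ge\max\{\tau,1/n\}$, then $\mathcal J\ge c\sqrt{p/n}\,\min\{1,B\}$.
\item If $\omega=1$, then $\mathcal I\ge0$.
\item If $\omega=2$, then $\abs{\mathcal I}\le T\sqrt{p(1-p)/n}\,(1+B)/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\bar N:=N/(np)$, equation \eqref{foc} becomes
\begin{equation}\label{chain}
y_t=\psi\Big(\bar N\big(ry_{t+1}-(\omega-1)y_t\big)+b\,\mathbf 1_{\{t=0\}}\Big).
\end{equation}
By backward induction, each $y_t$ is odd in $b$ and nonnegative for $b\ge0$. In particular $Sy_t\ge0$ for every $t$.

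(i) It remains to prove the lower bound, for which $r\ge1$ and $np\ge1$. Suppose that $\bar N\ge\frac12$ and $b\ge0$. Either $y_t\ge ry_{t+1}/2$, or \eqref{chain} gives $y_t\ge\psi(ry_{t+1}/4)$. In both cases $y_t\ge c\min\{1,ry_{t+1}\}$. Iterating and using symmetry, we obtain
\[
\abs{y_0}\ge c\min\{1,r^{T-1}\abs b\}\qquad\text{whenever }\bar N\ge\tfrac12 .
\]
Now $\E\bar N=1$, $\E\bar N^2\le2$, $\E[S^2\mid N]=N/3$ and $\E[S^4\mid N]\le3(N/3)^2$. Two applications of the Paley--Zygmund inequality show that the event $\{\bar N\ge\frac12,\ S^2\ge N/6\}$ has probability at least $\frac18\cdot\frac1{12}$. On this event $\abs S\ge\sqrt{np/12}$, so that $r^{T-1}\abs b\ge B/\sqrt{12}$. The claim follows from $\mathcal J\ge\E[\abs S\abs{y_0}]/n$.

(ii) When $\omega=1$, equation \eqref{chain} shows that $y_ty_{t+1}$ is a nondecreasing function of $N$ and $\abs S$. A nonempty sum of independent uniform variables on $[-1,1]$ has an even, log-concave density. Shifting such a sum cannot increase the probability of an interval centred at zero. Conditioning on one additional summand, we see that the law of $\abs S$ given $N$ increases stochastically with $N$. Thus $\E[y_ty_{t+1}\mid N]$ is nondecreasing in $N$, and
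\[
\mathcal I=\sum_{t=0}^{T-2}\mathrm{Cov}\big(N/n,\ \E[y_ty_{t+1}\mid N]\big)\ge0 .
\]

(iii) When $\omega=2$, we have $r=1/\kappa\ge1$. For $1\le t\le T-2$, the argument of $\psi$ in \eqref{chain} has the sign of $y_t$, which forces $\abs{y_t}\le r\abs{y_{t+1}}$. By \eqref{psi}, $\abs{y_t}\le r^{T-2}\abs b$ for all $t\ge1$, and so $(\E y_t^2)^{1/2}\le B/r$. By \eqref{switch},
\[
0\le G_2(y_t,0,y_{t+1})\le\kappa^2+y_{t+1}^2\le r^{-1}+\abs{y_{t+1}} .
\]
Since $N/n$ has mean $p$ and variance $p(1-p)/n$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{The Lower Bounds}
\begin{theorem}\label{lower}
Let $T\ge2$. There are $L,c>0$, depending only on $T$, with the following property. For every $n\ge1$ and $0<\tau\le1$, some problem of type \emph{(N1)} satisfies Assumption \ref{A1} with $d_u=2$ and has
\[
\gen\ge c\,\mathcal R_T(n,\tau).
\]
Some problem of the same type satisfies Assumptions \ref{A1} and \ref{A2} and has $\gen\ge c\,\mathcal R_{(T+1)/2}(n,\tau)$.
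\end{theorem}
\begin{proof}
Fix $\omega\in\{1,2\}$ and take $d$ equally likely labels. If $d\le\min\{n,1/\tau\}$, choose $G=G_\omega$ and $\kappa=\sqrt{\tau d}$. Lemma \ref{label} then gives
\begin{equation}\label{total}
\gen\ge c\sqrt{\frac dn}\min\{1,B\}-T\sqrt{\frac{d-1}n}\,\frac{1+B}r,\qquad r=(\tau d)^{-1/\omega},\quad B=\frac{d^{1/2-k}}{\tau^k\sqrt n}.
\end{equation}
Let $K_0\ge1$ be a constant depending only on $T$, to be chosen below. The following three cases cover all $(n,\tau)$.

If $n\ge\tau^{-2k}$, take $d=1$. The negative term vanishes and $B\le1$, so $\gen\ge c\tau^{-k}/n$.

If $K_0/\tau\le n<\tau^{-2k}$, take $d=\lfloor D_*\rfloor$, which is admissible by \eqref{Dstar}. Then
\[
B=(D_*/d)^{k-1/2}\in[1,2^k],\qquad r\ge K_0^{1/(\omega(2k-1))}.
\]
For $K_0$ large enough, the second term in \eqref{total} is at most half the first. Hence $\gen\ge c\sqrt{D_*/n}=c(\tau n)^{-k/(2k-1)}$.

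If $n<K_0/\tau$, take instead $G=G_0$ and $d=n$. Lemma \ref{solve} gives $y_0=y_{T-1}=\psi(b)$. As $\mathbb P(N=1)\ge e^{-1}$,
\[
\gen=2\,\E\big[S\psi(S/(\tau n))\big]\ge2e^{-1}\,\E\big[\abs{Z_T}\,\psi(\abs{Z_T}/K_0)\big]\ge c .
\]
In each case, $\gen$ is at least a constant multiple of one of the terms in \eqref{rate}.
\end{proof}

Unused action coordinates may be added to these examples. Theorems \ref{upper} and \ref{lower} therefore determine the worst-case order in both classes, for every $d_u\ge2$ and all sufficiently large $L$. The loss relative to $1/(\tau n)$ is also visible on problems which do not vary with $n$ or $\tau$.

\begin{theorem}\label{fixed}
Let $T\ge2$ and $G=G_1$.
\begin{enumerate}[i.]
\item The problem of type \emph{(N1)} with one label, whose initial state is deterministic, satisfies
\[
\gen\ge\frac c{\tau^Tn}\qquad\text{for all }0<\tau\le1\text{ and }n\ge\tau^{-2T}.
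\]
\item Consider the problem of type \emph{(N2)} with $p_j\propto1/(j\log^2(j+1))$. If $\beta=n^{1/4}$, then
\[
\gen\ge\frac{c\,n^{-T/(4T-2)}}{\log^2n}\qquad\text{for all sufficiently large }n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma \ref{label} with $p=1$. For (ii), we have $k=T$ and $\tau=\frac12n^{-1/2}$, so $D_*\to\infty$ and $D_*\le1/\tau\le n$ for large $n$. At least $cD_*/\log^2n$ labels have $p_j\ge1/D_*$. For each of them, $p_j\ge\max\{\tau,1/n\}$ and $B=(p_jD_*)^{T-1/2}\ge1$. By Lemma \ref{label}, each contributes at least $c(nD_*)^{-1/2}$, and every other label contributes a nonnegative amount. Thus $\gen\ge c\sqrt{D_*/n}/\log^2n$, and \eqref{Dstar} gives the result.
\end{proof}

\subsection{Consequences for Balancing Bias and Stability}
By Remark \ref{source} and Theorem \ref{fixed}(i), the constant in \citep[Theorem 16]{BCR} must grow at least as fast as $\beta^{2T-2}$. This does not contradict the order $n^{-1}$ at fixed $\beta$, which Theorem \ref{stability} confirms for our class.

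It does affect the scaling proposed in \citep[Section 5.1]{BCR}. With $\beta\propto n^{1/4}$, the worst-case error in our classes is of order $n^{-k/(4k-2)}$. For two stages this is $n^{-1/3}$, or $n^{-3/8}$ under joint convexity, and both exponents tend to $1/4$ as $T$ grows. Theorem \ref{fixed}(ii) shows that the order $n^{-1/2}$ can fail even for one fixed problem. Its neuron is discontinuous, which the growth condition in \citep[Assumption 9]{BCR} permits. We do not claim this for a fixed smooth neuron: the corresponding $\tanh$ examples have a dimension which grows with $n$.

Suppose, as in \citep{BCR}, that the bias is charged at a multiple of $\tau$. The function $\mathcal R_k(n,\cdot)$ is nonincreasing and equals $\tau$ at $\tau=n^{-k/(3k-1)}$. Hence
\[
\inf_{0<\tau\le1}\big\{\tau+\mathcal R_k(n,\tau)\big\}\asymp n^{-\frac k{3k-1}},\qquad\text{achieved with }\beta\propto n^{\frac k{6k-2}} .
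\]
The exponent is $T/(3T-1)$ in general and $(T+1)/(3T+1)$ under joint convexity. This is the limit of what the balancing argument can certify uniformly over each class. It is not a lower bound on the excess population cost.

\begin{remark}
Under Assumption \ref{A2}, the loss is caused by backward induction itself. Consider instead the joint minimiser of $\nu_nq_0(m_0,\dots,m_{T-1})+\tau\sum_t\KL(m_t\|\gamma)$. This is a one-stage problem with initial state $z$, action set $\cU^T$, cost $\Lambda_0$ and prior $\gamma^{\otimes T}$, because product measures minimise the relative entropy for given marginals. Theorem \ref{stability}, applied with one stage, bounds its generalisation error by $C/(\tau n)$. In view of Theorem \ref{lower}, the Gibbs vector is not in general this joint minimiser, although the two are identified in \citep[Section 5.1]{BCR}.
\end{remark}

\appendix
\section{Some Prerequisites from Information Theory}
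The material in this appendix is standard. For bounded measurable $f$, the Donsker--Varadhan inequality states that
\begin{equation}\label{DV}
\int f\,\mathrm dm\le\KL(m\|\pi)+\log\int e^f\,\mathrm d\pi,
\end{equation}
with equality when $m\propto e^f\pi$. Conditional mutual information satisfies
\begin{equation}\label{centre}
I(\eps;\theta\mid A)\le\E\,\KL\big(\mathrm{Law}(\theta\mid\eps,A)\,\big\|\,\pi_A\big)
\end{equation}
for any probability measures $\pi_A$ depending only on $A$. Among laws on the nonnegative integers with mean $b$, the geometric law has the largest entropy. Since $\log(1+x)\le\min\{x,\sqrt x\}$, any such law has entropy at most
\begin{equation}\label{geometric}
\log(1+b)+b\log(1+1/b)\le b+\sqrt b .
\end{equation}

The first lemma is a form of the bounds in \citep{RZ,XR,SZ}, in the notation of Section \ref{sec:up}.

\begin{lemma}\label{information}
Let $W$ be jointly distributed with $\eps$, and let $f_W$ be a uniformly bounded real function on the $2n$ paths, determined by $W$. Then
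\[
\abs{\E\rho_\eps f_W}\le\Big(\frac{2\,I(\eps;W)\,\E\norm{f_W}^2}n\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For fixed $f$, we have $\rho_\eps f=\sum_i\eps_ic_i$ with $\sum_ic_i^2\le\norm f^2/n$. Hence $\E\exp(\lambda\rho_\eps f-\lambda^2\norm f^2/(2n))\le1$ for every real $\lambda$. Apply \eqref{DV} to the joint law of $(\eps,W)$ and the product of its marginals. This gives
\[
\lambda\,\E\rho_\eps f_W\le I(\eps;W)+\frac{\lambda^2}{2n}\E\norm{f_W}^2,
\]
and it remains to optimise over $\lambda$.
\end{proof}

The second lemma combines the argument of \citep{MZ,Chen} with Sudakov's inequality \citep[Theorem 3.18]{LT}. The latter states that if $x_1,\dots,x_N$ are points of a Euclidean space at pairwise distances at least $s$, and $\mathsf g$ is a standard Gaussian vector, then $s\sqrt{\log N}\le C\,\E\max_i\langle\mathsf g,x_i\rangle$ for an absolute constant $C$.

\begin{lemma}\label{cover}
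Let $\Psi$ be a measurable map from $\Theta$ to the unit ball of a separable Hilbert space, and put $U(m)=\int\Psi\,\mathrm dm$. For $s>0$, any finite family of measures with $\KL(m\|\pi)\le K$ can be split into at most $\exp(CK/s^2)$ classes, on each of which $U$ has diameter at most $2s$. The constant is absolute.
\end{lemma}
\begin{proof}
Choose a maximal subfamily $m^1,\dots,m^N$ whose images are at pairwise distances at least $s$. Let $\mathsf g$ be a standard Gaussian vector in the span of these images. By \eqref{DV} and Jensen's inequality, for $\lambda>0$,
\[
\lambda\,\E\max_i\langle\mathsf g,U(m^i)\rangle\le K+\log\int\E e^{\lambda\langle\mathsf g,\Psi(\theta)\rangle}\,\pi(\mathrm d\theta)\le K+\frac{\lambda^2}2 .
\]
The expected maximum is thus at most $\sqrt{2K}$, and Sudakov's inequality gives $\log N\le CK/s^2$. Assign each measure to an $m^i$ whose image is within distance $s$ of its own.
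\end{proof}

\section{Supplementary Inequalities}\label{app:B}
\begin{lemma}\label{regularity}
Under Assumption \ref{A1}, the bounds \eqref{reg1}--\eqref{reg3} hold.
\end{lemma}
\begin{proof}
Fix $z$. Since $d_uT+2>d_uT/2+1$, the Sobolev embedding theorem gives
\[
\norm{U_s(m)(z)-U_s(m')(z)}_{C^1(\cU^T)}\le C\delta_s(z;m,m').
\]
Evaluating at $a^{\mathrm{ref}}(z)$ proves the second bound in \eqref{reg1}.

Let $F_s:\cU^T\to\cU^T$ replace the $s$-th action of $a$ by $U_s(m_s)(z)(a)$ and leave the other actions unchanged. Define $F_s'$ in the same way from $m_s'$. These maps have $C^2$ norms at most $C$, and $\norm{F_s-F_s'}_{C^1}\le C\delta_s(z;m_s,m_s')$. Let $\iota(v)$ be the reference action sequence with its $t$-th entry replaced by $v$. Because $X_s(z,a)$ depends only on $a_0,\dots,a_{s-1}$,
\[
V_t(z;\cdot,m_{>t})=\Lambda_t(z,\cdot)\circ F_{T-1}\circ\cdots\circ F_{t+1}\circ\iota .
\]
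Suppose that $f,f',F,F'$ have $C^2$ norms at most $C$ on convex domains, where primes indicate second maps. The chain rule and the mean value theorem show that $f\circ F$ again has bounded $C^2$ norm, and that
\[
\norm{f\circ F-f'\circ F'}_{C^1}\le C\big(\norm{f-f'}_{C^1}+\norm{F-F'}_{C^1}\big).
\]
Applying this at most $T$ times gives $\abs{\nabla_vV_t}\le C$ and
\[
\norm{V_t(z;\cdot,m_{>t})-V_t(z;\cdot,m'_{>t})}_{C^1(\cU)}\le C\sum_{s>t}\delta_s(z;m_s,m_s').
\]
This proves \eqref{reg1} and \eqref{reg2}. Taking $t=0$ and using \eqref{reg1} proves \eqref{reg3}.
\end{proof}

\end{document}
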